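# The Screening Time of Forward Additive Regression for Totally Positive Gaussian Copula Designs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Forward additive regression (FAR) adds one nonparametric component at a time to a working model. We study how many steps it needs to collect all $p_0$ relevant predictors when the design has a totally positive Gaussian copula, that is, one with nonnegative partial correlations. For the population algorithm and large $p_0$, we construct models that require at least $c\,p_0\log\log p_0$ steps, so no bound linear in $p_0$ holds uniformly over this class. We also prove that $C\,p_0\log^3(2p_0)$ steps always suffice, for arbitrary square-integrable components and without eigenvalue or signal strength conditions. If either total positivity or the Gaussian copula is dropped, the number of steps is unbounded already for $p_0=2$. For fixed $p_0$, both bounds extend to the spline implementation under standard regularity conditions, provided that the signals stay away from zero and the pairwise correlations stay away from one.

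*Key words and phrases:* Additive models, forward regression, Hadamard powers, lower bounds, screening consistency, total positivity.

## 1. Introduction

When predictors far outnumber observations, a regression analysis often starts with a screening step. Marginal methods, such as those of Fan and Lv (2008) and Fan, Feng, and Song (2011), can be misled by dependence among the predictors. Forward methods address this by conditioning on what has already been selected. Their screening consistency was studied by Wang (2009) for linear models and by Cheng, Honda, and Zhang (2016) for varying-coefficient models.

For additive models, Zhong, Duan, and Zhu (2020) proposed forward additive regression (FAR). Their theorem states that the $p_0$ relevant predictors are found within $p_0K_0$ steps. Here $K_0$ is proportional to $\mathrm{var}(Y)/c_f^2$, and $c_f$ is a lower bound on the norms of the nonzero components. In their simulations, FAR is remarkably insensitive to strong correlation.

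The usual theory does not explain this insensitivity. The guarantees of Wang (2009), Das and Kempe (2011), and Kozbur (2017) depend on sparse eigenvalues. For orthogonal matching pursuit, Zhang (2011) obtained $O(p_0\kappa\log\kappa)$ steps, where $\kappa$ is a restricted condition number. Lin, Mirrokni, and Woodruff (2026) gave complexity-theoretic evidence that dependence on $\kappa$ is unavoidable for general designs. The closest earlier work is that of Kelner et al. (2020), who analyzed forward selection without condition numbers. They require the response and predictors together to form an attractive or walk-summable Gaussian model. The regression is then linear, and their number of steps depends on the smallest nonzero partial correlation.

All the Gaussian designs simulated by Zhong, Duan, and Zhu (2020) have nonnegative partial correlations. In this article, we determine, up to logarithmic factors, how far their step bound can be improved under this property. The property concerns the predictors only, and the components may have any shapes and signs.

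We obtain three results for the population algorithm. First, $K_0$ cannot be replaced by an absolute constant, because it must grow at least like $\log\log p_0$. Second, it can be replaced by $C\log^3(2p_0)$, whatever the signal strengths and the conditioning. Third, neither total positivity nor the Gaussian copula can be dropped. We then transfer the two bounds to the spline algorithm for fixed $p_0$.

The difficulty is specific to additive models. FAR adds up the gains of infinitely many linear problems, one for each Hermite degree. An irrelevant predictor can therefore win by imitating a relevant one in some degrees while profiting from other degrees. Our lower bound exploits this repeatedly. The upper bound rests on inequalities that compare different degrees.

Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 gives the constructions. Section 5 concludes. The remaining proofs are in the Supplementary Material below.

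## 2. FAR

### 2.1 Model Setup

Consider
$$Y=F+\varepsilon,\qquad F=\sum_{j\in T}f_j(X_j),\qquad E(\varepsilon\mid X_1,\dots,X_p)=0,$$
where $|T|=p_0$. Each $f_j(X_j)$ is a nonzero element of $\mathcal H_j$, the space of centered square-integrable functions of $X_j$. Let $R(S)$ be the squared $L_2$ distance from $F$ to $\sum_{j\in S}\mathcal H_j$. We write $S+v$ for $S\cup\{v\}$, and call $R(S)-R(S+v)$ the *gain* of $v$ given $S$.

### 2.2 FAR Algorithm

A *population FAR path* starts from $S^{(0)}=\emptyset$. It obtains $S^{(t)}$ by adding an unselected index of largest gain given $S^{(t-1)}$, with ties broken arbitrarily. Its *screening time* is
$$N=\min\{t:T\subset S^{(t)}\}.$$
The sample path $\widehat S^{(t)}$ replaces $R(S)$ by the residual sum of squares $\mathrm{RSS}(S)$ of a least squares fit. The fit uses an intercept and $m_n$ B-splines for each predictor in $S$.

## 3. Theoretical Properties

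Our structural condition is the following.

**(TP)** $X_j=\phi_j(Z_j)$, where each $\phi_j$ is strictly monotone and $Z\sim N(0,\Sigma)$. The correlation matrix $\Sigma=(\rho_{uv})$ is nonsingular, and the off-diagonal entries of $\Sigma^{-1}$ are nonpositive.

The sign condition is equivalent to total positivity of order two of the density $\pi$ of $Z$, that is, $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$ (Karlin and Rinott, 1983). It holds for any subset of the variables of a Gaussian tree model with positive edge correlations. This covers Examples 1, 3, and 4 of Zhong, Duan, and Zhu (2020).

**Theorem 1.** (Lower Bound) *There is an absolute constant $c>0$ with the following property. For every sufficiently large $p_0$, some model satisfying (TP) has $N\ge c\,p_0\log\log p_0$ on every population FAR path.*

**Theorem 2.** (Upper Bound) *There is an absolute constant $C$ such that, under (TP), every population FAR path has $N\le C\,p_0\log^3(2p_0)$.*

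Let $N^*(p_0)$ be the largest screening time over all models satisfying (TP) and all their paths. For large $p_0$, the two theorems give
$$c\,p_0\log\log p_0\le N^*(p_0)\le C\,p_0\log^3(2p_0).$$
Even the finiteness of $N^*(2)$ needs both parts of (TP).

**Theorem 3.** (Necessity) *For every $K$, there are models with $p_0=2$ and uniform marginals in which every population FAR path starts with $K$ irrelevant predictors. The design can be chosen to have either (i) a Gaussian copula with exactly one negative partial correlation, or (ii) a density that is totally positive of order two.*

For the sample algorithm we use the following conditions, whose constants do not depend on $n$.

**(B1)** The number $p_0$ is fixed. The marginal densities are bounded away from zero and infinity on a common compact interval, which is their support. For $j\in T$, the $f_j$ are uniformly Lipschitz and $\|f_j\|_2\ge c_f>0$.

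**(B2)** The observations are i.i.d., and $E\{\exp(K_1|\varepsilon|)\mid X_1,\dots,X_p\}\le K_2$ for some $K_1,K_2>0$.

**(B3)** The splines have fixed degree and equally spaced knots, $m_n\to\infty$, and $m_n\log(np)=o(n)$.

**(B4)** Condition (TP) holds, and $\max_{u\ne v}\rho_{uv}\le\rho_*<1$.

Condition (B3) covers the dimensions allowed by Zhong, Duan, and Zhu (2020).

**Theorem 4.** (Screening Consistency) *Under (B1)–(B4), the sample path contains $T$ within $N^*(p_0)$ steps with probability tending to one. Conversely, for every sufficiently large $p_0$, there is a model satisfying these conditions, with polynomial components, in which the sample path needs at least $c\,p_0\log\log p_0$ steps with probability tending to one.*

Thus $c_f$, $\mathrm{var}(Y)$, and $\rho_*$ affect the required sample size, but not the bound on the number of steps.

## 4. Examples

Let $H_k$ be the $k$th orthonormal Hermite polynomial, and let $\Phi$ be the standard normal distribution function.

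**Example 1** (for Theorem 1). Fix a large absolute integer $M$. For $0\le l\le L$, put
$$k_l=M^{4l+4},\qquad \alpha_l=M^{-l},\qquad \delta_l=(\log 2)/k_l,$$
and let $m\ge100e^{2k_L}$ be an integer.

Take a tree with an unobserved center $o$ and $12m$ legs of length one. The ends of the legs are the relevant predictors. Divide them into sets $P,T_0,T_1$ of sizes $10m,m,m$, and write $T_l=T_{l\bmod 2}$.

For $1\le l\le L$ and $j\in T_l$, attach a branch of length $2\delta_l$ to the leg of $j$, at distance $\delta_l$ from $j$. Its end $u_{jl}$ is an irrelevant predictor, called a *companion* of $j$. Let $\rho_{uv}=e^{-d(u,v)}$, where $d$ is the tree distance, and let $X_u=\Phi(Z_u)$. Then (TP) holds.

For $j\in T_0\cup T_1$, set
$$f_j(X_j)=\sum_{l=0}^La_{jk_l}H_{k_l}(Z_j),\qquad a_{jk_l}=\begin{cases}-\alpha_l/10,&j\in T_l,\\ \alpha_l,&j\in T_{l+1}.\end{cases}$$
For $j\in P$, set $f_j(X_j)=aH_{k^*}(Z_j)$, with $k^*>k_L$ and $a$ both large.

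We show in Section S2 that FAR selects $P$, and then all $mL$ companions, before any member of $T_0\cup T_1$. In degrees below $k_l$, the companion $u_{jl}$ is almost as good as $j$. In degree $k_l$, the components of $T_{l+1}$ nearly cancel the gain of $j$, but not that of $u_{jl}$. The two classes exchange roles from each $l$ to the next.

**Example 2** (proof of Theorem 3(i)). This example is elementary; see Foster, Karloff, and Thaler (2015) for other bad linear instances. Let $Z_1,Z_2,\xi_3,\dots,\xi_{K+2}$ be independent standard normal variables. Put $F=Z_1+Z_2$ and $Z_u=F+\xi_u$ for $u\ge3$, and transform the marginals to be uniform. Only the pair $(1,2)$ has a negative partial correlation.

Since $F$ is linear in $Z$, the additive and linear projections coincide. After $t$ irrelevant selections, the residual variance is $V=2/(1+2t)$. Another irrelevant predictor has gain $V^2/(V+1)$, whereas a relevant one has gain $V^2/(V+2)$. Hence all $K$ irrelevant predictors come first. $\square$

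**Example 3** (proof of Theorem 3(ii)). Let $J$ be uniform on $\{1,\dots,2K\}$, and put $X_u=\{J-1+\Phi(Z_u)\}/(2K)$ for $u\le K+2$. Given $J$, the vector $Z$ is Gaussian with standard marginals, and its coordinates are independent except for one pair with correlation $\rho>0$. That pair is $(1,t+2)$ if $J=2t-1$, and $(2,t+2)$ if $J=2t$. The density of $X$ is totally positive, because it is so on each diagonal cube and the cubes are ordered.

Let
$$f_1(X_1)=\sum_t2^{-t}Z_11\{J=2t-1\},\qquad f_2(X_2)=\sum_t2^{-t}Z_21\{J=2t\}.$$
Every predictor determines $J$, so projections can be computed separately for each value of $J$. Suppose that $3,\dots,t+1$ have been selected. Up to the factor $1/(2K)$, predictor $t'+2$ has gain $2\rho^24^{-t'}$ for $t'\ge t$. Each relevant predictor has gain at most $(4/3)4^{-t}+1-\rho^2$. For $\rho$ close enough to one, $t+2$ is selected next. $\square$

## 5. Conclusion

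For totally positive Gaussian copulas, the worst-case screening time of population FAR is superlinear in $p_0$, but only by a polylogarithmic factor. We have not closed the gap between $\log\log p_0$ and $\log^3p_0$. The lower bound is asymptotic, and no attempt was made to optimize constants. Theorem 4 treats fixed $p_0$; a sample theory for growing $p_0$ would require a quantitative treatment of near ties.

## Supplementary Material

### S1. Preliminaries

Call a positive definite matrix an *inverse M-matrix* if its inverse has nonpositive off-diagonal entries. We use two known facts.

* Such a matrix is entrywise nonnegative. Its principal submatrices, Schur complements, and positive diagonal rescalings are again inverse M-matrices. In particular, all regression coefficients are nonnegative (Karlin and Rinott, 1983).
* For every real $k\ge1$, its entrywise $k$th power is an inverse M-matrix (Chen, 2007; Dellacherie, Martínez, and San Martín, 2009).

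The first fact gives $\rho_{uw}\ge\rho_{uv}\rho_{vw}$. The predictors therefore split into independent classes, within which all correlations are positive. A FAR path induces a FAR path on each class. The largest gain in a class is positive if and only if that class still contains an unselected relevant predictor. It thus suffices to prove Theorem 2 for one class, where
$$d(u,v)=-\log\rho_{uv}$$
is a metric. Distances between sets are minimum distances, and the distance to $\emptyset$ is infinite.

For real $k\ge1$, consider a Gaussian vector with covariance $(\rho_{uv}^k)$. Let $\Sigma^{(k)}_{uv|W}$ and $\sigma_k^2(u|W)$ be its conditional covariances and variances. Let $\beta_k(u,v|W)$ be the coefficient of $v$ in the regression of $u$ on $W+v$. For $v\notin W$, it equals $\Sigma^{(k)}_{uv|W}/\sigma_k^2(v|W)$. Iterated projection gives
$$\beta_k(u,v|W)=\beta_k(u,v|W+w)+\beta_k(u,w|W+v)\,\beta_k(w,v|W),\tag{1}$$
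so $\beta_k$ is nonincreasing in $W$.

Expand $f_j(X_j)=\sum_{k\ge1}a_{jk}H_k(Z_j)$. Since $E\{H_k(Z_u)H_l(Z_v)\}=1\{k=l\}\rho_{uv}^k$, projections split by degree. This reduction is classical; see Guo and Zhang (2022) for its use in additive models. Given the current set $S$ and $u\notin S$, put
$$\sigma_k(u)=\sigma_k(u|S),\qquad h_k(u)=\sum_{j\in T\setminus S}a_{jk}\Sigma^{(k)}_{uj|S},\qquad g_k(u)=\frac{h_k(u)}{\sigma_k(u)}.$$
The gain of $u$ is $\|g(u)\|^2=\sum_kg_k(u)^2$, where the sum is over positive integers. Finally, put $\mu_k(x)=\min(1,kx)$.

**Lemma 1.** *For real $k\ge1$, the following hold.*

*(a) $\beta_k(u,v|W)\le e^{-kd(u,v)}$, and*
$$\beta_k(u,v|W)\le\frac{2\mu_k\{d(u,W)\}}{k\,d(u,v)}\le\frac{2d(u,W)}{d(u,v)}.$$

*(b) $\sigma_k^{-2}(v|W)\le1+\sum_{w\in W}(\rho_{vw}^{-2k}-1)^{-1}$. Moreover,*
$$\frac{\mu_k\{d(v,W)\}}{|W|+1}\le\sigma_k^2(v|W)\le2\mu_k\{d(v,W)\}.$$

*(c) If $d(u,v)\le D\le d(\{u,v\},W)$, then $\beta_k(u,v|W)\ge\rho_{uv}^k\{1-2|W|d(u,v)/D\}$.*

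*Proof.* (a) The first bound follows from (1). Put $x=kd(u,v)$, and let $w\in W$ be nearest to $u$. If $d(u,W)\ge d(u,v)/2$, use $e^{-x}\le\min(1,x)/x$. Otherwise $d(v,w)\ge d(u,v)/2$, and
$$\beta_k(u,v|\{w\})=\frac{\rho_{uv}^k-\rho_{uw}^k\rho_{vw}^k}{1-\rho_{vw}^{2k}}\le\frac{e^{-x}(1-\rho_{uw}^{2k})}{1-e^{-x}}\le\frac{2\mu_k\{d(u,w)\}}x.$$

(b) Put $\beta_w=\beta_k(v,w|W)$, $\nu_w=\beta_w\rho_{vw}^k$, and $q=\sum_w\nu_w=1-\sigma_k^2(v|W)$. The matrix $\Pi_{ww'}=\beta_w\beta_{w'}\rho_{ww'}^k$ has row sums $\nu_w$. Hence $\Pi'=\Pi-\nu\nu^{\mathrm T}$, which is entrywise nonnegative, has row sums $(1-q)\nu_w$. Keeping only its diagonal gives
$$q(1-q)\ge\sum_w\nu_w^2(\rho_{vw}^{-2k}-1).$$
The Cauchy–Schwarz inequality gives the first claim, and hence the lower bound on the variance. For the upper bound, condition on the nearest point only.

(c) Use the normal equation $\rho_{uv}^k=\beta_k(u,v|W)+\sum_w\beta_k(u,w|W+v)\rho_{wv}^k$, together with (a) and $\rho_{wv}\le\rho_{uv}$. $\square$

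### S2. Proof of Theorem 1

Consider Example 1. As $k^*\to\infty$, the matrix $(\rho_{uv}^{k^*})$ tends to the identity. Degree $k^*$ then contributes $a^2\{1+o(1)\}$ to the gain of each unselected member of $P$, and $o(1)a^2$ to every other gain. Thus, for large $k^*$ and $a$, the set $P$ is selected first. Afterward this degree contributes nothing.

Suppose inductively that, for some $1\le i\le L$,
$$S=P\cup\{u_{jl}:l<i\}\cup\{u_{ji}:j\in J\},\qquad J\subsetneq T_i.$$
Call $j\in T_i\setminus J$ *waiting*. We show that the next selection is $u_{ji}$ for a waiting $j$. The implied constants below do not depend on $M$, $L$, or $m$.

*Step 1: Formulas for the gains.* For $j\in T_0\cup T_1$ and $k=k_l$,
$$h_k(j)=\sigma_k^2(j)(a_{jk}+E_{jl}),\qquad E_{jl}=\sum_{j'\in (T_0\cup T_1)\setminus\{j\}}a_{j'k}\beta_k(j',j|S).$$
The relevant predictors are equicorrelated, so
$$0\le\beta_k(j',j|S)\le\beta_k(j',j|P)=\frac{e^{-2k}}{1+10me^{-2k}}\le\frac1{10m}.$$
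Consequently,
$$-0.01\alpha_l\le E_{jl}\le0.1\alpha_l.\tag{2}$$

Let $u=u_{jr}$ be unselected, and put $z=e^{-k\delta_r}$. We have $d(u,j)=3\delta_r$, and $d(u,x)=d(j,x)+\delta_r$ for every $x\in(S\cup T)\setminus\{j\}$. Hence
$$h_k(u)=z\{h_k(j)-(1-z^2)a_{jk}\},\qquad\sigma_k^2(u)=z^2\sigma_k^2(j)+1-z^2.\tag{3}$$
Since $|h_k(j)|\le2\alpha_l\sigma_k^2(j)$, it follows that
$$\max\{g_k(u)^2,g_k(j)^2\}\le8\alpha_l^2,\qquad|g_k(u)^2-g_k(j)^2|\le9\alpha_l^2(z^{-2}-1).$$
Also $z^{-2}-1\le3k_l/k_r$ for $l\le r$. Summing geometric series gives two conclusions.

* The degrees $k_l$ with $l>i$ contribute $O(M^{-2}\alpha_i^2)$ to any gain.
* The degrees $k_l$ with $l\le\min(i,r-1)$ contribute amounts to the gains of $j$ and $u_{jr}$ that differ by $O(M^{-2}\alpha_i^2)$.

*Step 2: A waiting predictor loses to its next companion.* Let $k=k_l$, and suppose that all selected companions of $j$ have indices below $l$. The regression of $j$ on $S+o$ involves only $o$ and these companions. Their degree-$k$ correlations with $j$ sum to at most $e^{-k}+\sum_{r<l}8^{-k_l/k_r}$. For large $M$, Lemma 1(b) and the normal equation at $o$ give
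$$\sigma_k^2(j)\ge0.999,\qquad\beta_k(j,o|S)\ge0.999e^{-k}.\tag{4}$$

Now take $k=k_i$. By Lemma 1(b) and the choice of $m$,
$$\sigma_k^{-2}(o|S)\le1+\frac{me^{-2k}}{1-e^{-2k}}\Big(10+\sum_{r\le i}4^{-k_i/k_r}\Big)\le10.3\,me^{-2k}.$$
Let $j$ be waiting and $j'\in T_{i+1}$. Both satisfy (4), and they are conditionally independent given $S+o$. Therefore
$$\beta_k(j',j|S)\ge\Sigma^{(k)}_{jj'|S}=\sigma_k^2(o|S)\,\beta_k(j,o|S)\,\beta_k(j',o|S)\ge0.095/m.$$
It follows that $0.085\alpha_i\le E_{ji}\le0.1\alpha_i$. Since $a_{jk}=-0.1\alpha_i$, we get $|h_k(j)|\le|g_k(j)|\le0.015\alpha_i$. On the other hand, (3) with $z=1/2$ gives $g_k(u_{ji})\ge0.03\alpha_i$.

By Step 1, for large $M$, the gain of $u_{ji}$ strictly exceeds the gains of $j$ and of its later companions.

*Step 3: The other candidates have smaller gains.* By (2) and (4), degree $k_{i-1}$ contributes at least $0.9\alpha_{i-1}^2$ to the gain of a waiting predictor.

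Let $j\in T_0\cup T_1$ not be waiting. If $u_{jr}\in S$, then $\sigma_{k_l}^2(j)\le6k_l/k_r$, so the degrees $k_l$ with $l<r$ contribute $O(M^{-2}\alpha_r^2)$ to its gain. For $j\in J$, take $r=i$. For $j\in T_{i-1}$, take $r=i-1$; when $i=1$, there are no lower degrees to bound. For such $j$, degree $k_{i-1}$ contributes at most $(0.11\alpha_{i-1})^2$, by (2). In both cases, the degrees $k_l$ with $l\ge i$ contribute $O(M^{-2}\alpha_{i-1}^2)$. By Step 1, $j$ and its unselected companions have gains below $0.1\alpha_{i-1}^2$.

This completes the induction, and $N>mL$. Given $p_0$, take $m=\lfloor p_0/12\rfloor$ and add at most eleven independent relevant predictors, which do not change the other gains. The largest admissible $L$ is $\{1+o(1)\}\log\log p_0/(4\log M)$. $\square$

### S3. Proof of Theorem 2

The first lemma compares degrees. The use of Jensen's inequality in part (a) follows Dellacherie, Martínez, and San Martín (2009).

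**Lemma 2.** *For real $1\le k\le l$, the following hold.*

*(a) $\beta_l(u,v|W)/\rho_{uv}^l\ge\beta_k(u,v|W)/\rho_{uv}^k$.*

*(b) If $W\ne\emptyset$, then $1\le\sigma_l^2(v|W)/\sigma_k^2(v|W)\le(l/k)^{1+\log|W|}$.*

*Proof.* (a) We may assume $v\notin W$. Put $I=W+u$. On $I+v$, define
$$U_{ab}=\{\rho_{ab}/(\rho_{av}\rho_{bv})\}^k,\qquad V_{ab}=U_{ab}^{l/k}.$$
Both are inverse M-matrices whose column $v$ consists of ones. Under $U$, the coefficients in the regression of $a\in I$ on all other indices therefore form a probability vector $\pi^a$. Define $\tilde\pi^a$ similarly under $V$. The claim is that $\tilde\pi^u_v\ge\pi^u_v$.

Let $U_0=(U_{ab}-1)_{a,b\in I}$, which is the covariance given $v$. If $\psi(v)=0$, then $(U_0^{-1}\psi)_a$ has the sign of $\psi(a)-\sum_c\pi^a_c\psi(c)$. The same holds for $V_0=(V_{ab}-1)_{a,b\in I}$ and $\tilde\pi^a$.

For $a\ne b$, we have $U_{ab}=\sum_c\pi_c^aU_{cb}$. By Jensen's inequality, $U_0^{-1}V_0$ has nonpositive off-diagonal entries. As a product of two positive definite matrices, it has positive eigenvalues. It is thus a nonsingular M-matrix, and $V_0^{-1}U_0\ge0$ entrywise.

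Take $\psi=1$ on $W$ and $\psi(u)=1-\pi^u_v$. Then $U_0^{-1}\psi\ge0$, so $V_0^{-1}\psi\ge0$. Coordinate $u$ of this inequality is the claim.

(b) Use the notation from the proof of Lemma 1(b), omitting indices with $\beta_w=0$. Differentiating the least squares criterion at its minimizer gives
$$k\frac{\partial}{\partial k}\sigma_k^2(v|W)=\sum_{w,w'}\Pi_{ww'}\log\frac{\Pi_{ww'}}{\nu_w\nu_{w'}}\ge0.$$
Apply the log-sum inequality to the decompositions $\Pi=\nu\nu^{\mathrm T}+\Pi'$ and $\nu\nu^{\mathrm T}=q\nu\nu^{\mathrm T}+(1-q)\nu\nu^{\mathrm T}$. Since $\Pi'_{ww'}\le(1-q)\nu_{w'}$, the sum is at most
$$q^2\log\frac1q+(1-q)\sum_w\nu_w\log\frac1{\nu_w}\le q\log\frac1q+(1-q)\log|W|\le(1-q)(1+\log|W|).$$
Divide by $\sigma_k^2(v|W)=1-q$ and integrate. $\square$

The next lemma concerns a single degree, which we suppress. The potential $\Psi$ in its proof is the magnitude of a correlation matrix, in the sense of Leinster (2013). For disjoint sets $A,S$ and $v\notin A\cup S$, put
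$$B(v,A|S)=\sum_{x\in A}\beta(v,x|S\cup A)\frac{\sigma(x|S)}{\sigma(v|S)}.$$

**Lemma 3.** *We have $B(v,A|S)^2\ge1-\sigma^2(v|S\cup A)/\sigma^2(v|S)$. Further, let $v_1,\dots,v_N$ be distinct indices outside $A$, and put $S_t=\{v_1,\dots,v_t\}$. If the covariance of $A$ given $S_N$ has smallest eigenvalue at least $\lambda>0$, then*
$$\sum_{t=1}^NB(v_t,A|S_{t-1})^2\le|A|\{1+\log(1/\lambda)\}.$$

*Proof.* Given $S$, let $K$ be the inverse of the conditional correlation matrix of $A$, and let $c$ be the vector of conditional correlations with $v$. Put $b=Kc\ge0$ and $q=b^{\mathrm T}K^{-1}b$. Then $B=\mathbf1^{\mathrm T}b$ and $q\le B^2$, which is the first claim.

If $K'$ has nonpositive off-diagonal entries and $\Gamma$ is a correlation matrix, then $\mathbf1^{\mathrm T}K'\mathbf1\le\mathrm{tr}(K'\Gamma)$. In particular, $\Psi(S)=\mathbf1^{\mathrm T}K\mathbf1$ lies in $[0,|A|]$. Now take
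$$K'=(K^{-1}-cc^{\mathrm T})^{-1}=K+\frac{bb^{\mathrm T}}{1-q},\qquad\Gamma=cc^{\mathrm T}+ee^{\mathrm T},\qquad e_x=(1-c_x^2)^{1/2}.$$
Since $e^{\mathrm T}K'e=\Psi(S+v)$ and $c^{\mathrm T}K'c=q/(1-q)$, we obtain
$$\Psi(S+v)-\Psi(S)\ge\frac{B^2-q}{1-q}\ge B^2-q.$$
Conditioning on $v$ multiplies the determinant of the covariance of $A$ by $1-q$. Hence the values of $q$ along the sequence sum to at most $|A|\log(1/\lambda)$. Summing the last display completes the proof. $\square$

**Conventions.** Fix a path with screening time $N\ge2$, and write $s=p_0\le N$. Put $Q=N^{C_0}$, where $C_0$ is a large absolute constant. We write $x\lesssim y$, or $x=O_N(y)$, if $|x|\le N^{C_1}y$ for an absolute constant $C_1$ that does not depend on $C_0$. We write $x\asymp y$ if $x\lesssim y$ and $y\lesssim x$. Thus a term $O_N(Q^{-1/2})$ can be made as small as needed by the choice of $C_0$.

Suppose that an irrelevant $v$ is selected given $S$, with gain $\gamma^2>0$. Then $\|g(u)\|\le\gamma$ for all $u\notin S$, and
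$$g_k(v)=\sum_{j\in T\setminus S}b_{jk}g_k(j),\qquad b_{jk}=\beta_k(v,j|S\cup T)\frac{\sigma_k(j)}{\sigma_k(v)}.\tag{5}$$
Call $(j,k)$ *heavy* if $b_{jk}\ge1/(2s)$. The other terms in (5) contribute a vector of norm at most $\gamma/2$. The heavy terms therefore contribute a vector of norm at least $\gamma/2$.

By (1), $b_{jk}^2\le\beta_k(v,j|S\cup T)\,\beta_k(j,v|S)$. Lemma 1(a) then shows that every heavy pair satisfies
$$k\,d(v,j)\le\log(2s),\qquad d(v,j)\le8s^2\min\{d(v,S\cup T),\,d(j,S)\}.\tag{6}$$
In particular, $j$ belongs to
$$\mathcal C_v=\{i\in T:d(v,i)\le Q^2d(v,T)\}.$$
Call $v$ *crowded* if $\mathcal C_v$ has diameter greater than $d(v,T)/Q^2$, and *isolated* otherwise. We count the two kinds separately.

**Lemma 4.** *The first $N$ steps contain $O(s\log^3N)$ crowded selections.*

*Proof.* Fix an integer $w$, and consider the crowded selections with $Q^w<d(v,T)\le Q^{w+1}$. Put $\zeta=Q^{w-3}$. Let $G_w$ be a maximal subset of $T$ with pairwise distances greater than $\zeta$. Let $G_w'$ consist of the points of $G_w$ that are within $Q^{w+4}$ of another point of $G_w$. Because $v$ is crowded, every point of $\mathcal C_v$ is within $\zeta$ of $G_w'$.

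Assign to each point of $G_{w+8}$ a point of $G_w$ within distance $\zeta$. If that point lies in $G_w'$, also assign a neighbor of it within $Q^{w+4}$. All assigned points are distinct, so $|G_{w+8}|\le|G_w|-|G'_w|/2$. Hence
$$\sum_w|G_w'|\le16s.\tag{7}$$

For each $x\in G_w'$, introduce an auxiliary variable $e^{-\zeta}Z_x+(1-e^{-2\zeta})^{1/2}\xi_x$, with independent standard normal $\xi_x$. Let $A$ index these variables. The enlarged correlation matrix is an inverse M-matrix.

Put $l_0=\max(1,Q^{-w-3})$, and consider the grid of points $l_0\{1+1/(1+\log N)\}^i$, $i\ge0$, that do not exceed $2Q^{1-w}$. It has $O(\log^2N)$ points. For a heavy pair $(j,k)$, let $l$ be the first grid point with $l\ge k$, which exists by (6). We claim that
$$b_{jl}\ge c_1b_{jk}\tag{8}$$
for an absolute constant $c_1>0$.

Suppose first that $k\ge l_0$. By Lemma 2 and (6), passing from $k$ to $l$ reduces $\beta(v,j|S\cup T)$ by a factor of at most $e$. It does not reduce $\sigma(j)$, and it increases $\sigma(v)$ by a factor of at most $e^{1/2}$. This gives (8).

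Suppose next that $k<l_0=l$. Then $l\,d(v,j)\lesssim Q^{-2}$. In either degree,
$$b_j^2=\beta(v,j|S\cup T)^2\,\beta(j,v|S)/\beta(v,j|S).$$
By Lemma 2(a), it suffices to bound the increase of the denominator. Put $\nu_{uk}=\beta_k(v,u|S+j)\rho_{uv}^k$ for $u\in S+j$. Both $\sum_u\nu_{uk}$ and $\sum_u\nu_{ul}$ lie in $[1-2l\,d(v,j),1]$. Lemmas 2(a) and 1(a) give
$$\nu_{uk}-\nu_{ul}\le2l\,d(v,u)\nu_{uk}\le4l\,d(v,j).$$
Thus $\nu_{jl}\le\nu_{jk}+O_N(Q^{-2})$. Since $\beta_k(v,j|S)\ge b_{jk}^2\ge1/(4s^2)$, the denominator at most doubles. This proves (8).

For the same $j$ and $l$, Lemma 1(b) and (6) give
$$\frac{\sigma_l^2(j|S\cup A)}{\sigma_l^2(j|S)}\lesssim\frac{l\zeta}{\mu_l(Q^w)}\lesssim Q^{-2}.$$
Hence $B_l(j,A|S)\ge1/2$ by Lemma 3, where the subscript indicates the degree. The auxiliary variables have zero coefficients in the regression of $v$ on $S\cup T\cup A$. Iterated projection therefore gives
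$$B_l(v,A|S)=\sum_{j\in T\setminus S}b_{jl}B_l(j,A|S).$$
By (8), the heavy terms in (5) whose degrees are assigned to $l$ have norm at most $2\gamma B_l(v,A|S)/c_1$. Summing squares over the grid yields
$$\sum_lB_l(v,A|S)^2\ge c_1^2/16.$$

At each grid point, Lemma 3 applies to the whole path with $\lambda=1-e^{-2l\zeta}\ge Q^{-6}$. The number of selections under consideration is thus $O(|G_w'|\log^3N)$. Now use (7). $\square$

**Lemma 5.** *Let $\emptyset\ne\mathcal C\subset T$ have diameter $\delta$, and put $\Lambda=d(\mathcal C,T\setminus\mathcal C)$. Suppose that the first $t\le N$ selections are all farther than $Q\delta$ from $\mathcal C$. Then at most two of them are within $\Lambda/Q$ of $\mathcal C$.*

*Proof.* Suppose that there are three or more. Let $v$ be the second or the third, let $S$ be the set selected before it, and let $\gamma^2$ be its gain. The index $v$ is irrelevant. Put
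$$r=d(v,\mathcal C),\qquad D=d(S,\mathcal C),\qquad\tau=\delta/r\le1/Q,\qquad\eta_k=\mu_k(r)/\mu_k(D).$$
Both $r$ and $D$ lie in $(Q\delta,\Lambda/Q]$. By (6), a heavy pair has $j\in\mathcal C$, and then $r\lesssim D\asymp d(v,S)$. Consequently,
$$r/D\lesssim\eta_k\lesssim1,\qquad k\delta e^{-kr}/\mu_k(D)\le\tau\eta_k.$$
Lemma 1 gives $\sigma_k^2(u)\asymp\mu_k(D)$ for $u\in\mathcal C+v$. For distinct $i,j\in\mathcal C$, it also gives
$$1-\beta_k(i,j|S)\lesssim\frac{k\delta}{\mu_k(D)},\qquad\frac{\sigma_k^2(i)}{\sigma_k^2(j)}=\frac{\beta_k(i,j|S)}{\beta_k(j,i|S)}=1+O_N(\delta/D).\tag{9}$$
For $j\in T\setminus(S\cup\mathcal C)$, we have $d(v,j)\ge\Lambda/2$, so Lemma 1 yields
$$b_{jk}\lesssim\frac r{d(v,j)}\Big\{\frac{d(v,j)}D\Big\}^{1/2}\lesssim Q^{-1/2}\frac rD.$$
From now on, $i$ and $j$ range over $\mathcal C$. With $\tilde g_k=\sum_jb_{jk}g_k(j)$, we have shown that
$$\|g(v)-\tilde g\|\lesssim Q^{-1/2}(r/D)\gamma.\tag{10}$$

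*Step 1: A bound in each degree.* We find a probability vector $\theta$ on $\mathcal C$ and a number $c_2\gtrsim1$, both independent of $k$, such that
$$\tilde g_k^2\le(1-c_2\eta_k)\sum_j\theta_jg_k(j)^2+O_N(\tau\eta_k)\max_jg_k(j)^2.\tag{11}$$

Let $\chi_j$ be the degree-$k$ correlation of $v$ and $j$ given $S$. By (9), the conditional correlations within $\mathcal C$ are $1-O_N\{k\delta/\mu_k(D)\}$. The normal equations and $b_{ik}\le e^{-kr}$ then give $\sum_ib_{ik}\le\chi_j+O_N(\tau\eta_k)$. By the Cauchy–Schwarz inequality,
$$\tilde g_k^2\le\sum_jb_{jk}\chi_jg_k(j)^2+O_N(\tau\eta_k)\max_jg_k(j)^2.\tag{12}$$

Let $u\in S$ be nearest to $\mathcal C$. Put $x=\rho_{vj}^k$, $y=\rho_{uj}^k$, $z=\rho_{uv}^k$, and $p_{jk}=\beta_k(v,j|\mathcal C)/x$. Let $\varrho$ be the degree-$k$ correlation of $u$ and $v$ given $\mathcal C$. Two applications of (1) give $\beta_k(v,j|\mathcal C+u)\le(1-\varrho^2)\beta_k(v,j|\mathcal C)$. Therefore
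$$b_{jk}\chi_j=\beta_k(v,j|S\cup T)\,\beta_k(j,v|S)\le p_{jk}\varphi_{jk},$$
where
$$\varphi_{jk}=e^{-2kr}(1-\varrho^2)\Big\{1-\frac{z(y-xz)}{x(1-z^2)}\Big\}.$$
All three factors lie in $[0,1]$. We claim that $1-\varphi_{jk}\gtrsim\eta_k$.

If $k(D+r)>1$, then $\eta_k\asymp\mu_k(r)$, and the first factor suffices. Otherwise $\eta_k=r/D$ and $y,z\ge e^{-2}$, so
$$(y-xz)+(z-xy)=(y+z)(1-x)\ge kr/8.$$
If $y-xz\ge kr/16$, the third factor suffices, because $1-z^2\lesssim kD$. If $z-xy\ge kr/16$, then
$$\Sigma^{(k)}_{uv|\mathcal C}=z-xy-\sum_{i,i'\in\mathcal C}\beta_k(u,i|\mathcal C)\beta_k(v,i'|\mathcal C)\Sigma^{(k)}_{ii'|\{j\}}\ge\frac{kr}{16}-2s^2k\delta\ge\frac{kr}{32}.$$
The variances of $u$ and $v$ given $\mathcal C$ are at most $2kD$ and $2kr$. Hence $\varrho^2\gtrsim r/D$, which proves the claim.

The normal equations $\rho_{vj}^k=\sum_i\beta_k(v,i|\mathcal C)\rho_{ij}^k$ imply that $1\le\sum_jp_{jk}\le e^{k\delta}$. Put $\theta_j=p_{j1}/\sum_ip_{i1}$. Lemma 2(a) gives $p_{jk}\ge\theta_j$, and
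$$\sum_j(p_{jk}-\theta_j)\varphi_{jk}\le e^{-2kr}(e^{k\delta}-1)\le k\delta e^{-kr}\le\tau\eta_k.$$
Substitution in (12) proves (11).

*Step 2: Consequences of selecting $v$.* Choose $j_0$ with $\theta_{j_0}\ge1/s$, and put
$$\omega_k=\max_j|g_k(j)-g_k(j_0)|,\qquad\Omega=\sum_k\omega_k^2,$$
$$\mathcal E=\sum_j\theta_j\Big\{\gamma^2-\|g(j)\|^2+\sum_k\eta_kg_k(j)^2\Big\}.$$
Since $\eta_k\gtrsim r/D$ and $r\lesssim D$, we have $(r/D)\gamma^2\lesssim\mathcal E$. Summing (11) over $k$ and using (10) gives
$$\mathcal E\lesssim Q^{-1/2}(r/D)\gamma^2+\tau\mathcal E+\tau\sum_k\eta_k\omega_k^2.$$
The first two terms on the right can be absorbed on the left. Thus
$$\frac rD\gamma^2+\{\gamma^2-\|g(j_0)\|^2\}+\sum_k\eta_kg_k(j_0)^2\lesssim\tau\sum_k\eta_k\omega_k^2\lesssim\tau\Omega.\tag{13}$$
Moreover,
$$\|g(j)-g(j_0)\|^2\le\gamma^2-\|g(j_0)\|^2+2\sum_k|g_k(j_0)|\omega_k.$$
Sum over $j$, and apply (13) and the Cauchy–Schwarz inequality. This gives $\Omega\lesssim\tau\Omega+(\tau\Omega\sum_k\omega_k^2/\eta_k)^{1/2}$, and hence
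$$\Omega\lesssim\tau\sum_k\omega_k^2/\eta_k.\tag{14}$$

*Step 3: Two such selections are incompatible.* Now let $v$ be the second selection, and use primes for the quantities of the third. Then $D'=\min(r,D)\asymp r$, and every $u\in S'\setminus(S+v)$ has $d(u,\mathcal C)>\Lambda/Q\ge\max(r,D)$. Regressing $j$ on $S'$ gives
$$h_k'(j)=h_k(j)-\sum_{u\in S'\setminus S}\beta_k(j,u|S')\,\sigma_k(u)g_k(u).\tag{15}$$

Put $W=S'\setminus\{u\}$. By (1), $\beta_k(j,u|S')\ge\beta_k(j,i|W)\beta_k(i,u|S')$. Lemma 1(c) therefore bounds the oscillation of $\beta_k(j,u|S')$ over $j\in\mathcal C$ by
$$O_N\Big(\frac{k\delta}{\mu_k\{d(\mathcal C,W)\}}\Big)\max_j\beta_k(j,u|S').$$
By Lemma 1(a), this is $O_N(\tau\eta_k)$ for $u=v$, and $O_N\{\delta/d(u,\mathcal C)\}$ for $u\ne v$.

By Lemma 1(b), both $\sigma_k(j)/\sigma_k'(j_0)$ and $\sigma_k(v)/\sigma_k'(j_0)$ are $\asymp\eta_k^{-1/2}$. For $u\ne v$, we have $\sigma_k(u)/\sigma'_k(j_0)\lesssim\{d(u,\mathcal C)/r\}^{1/2}$. Take oscillations over $\mathcal C$ in (15), divide by $\sigma_k'(j_0)$, and use (9) at both times. We obtain
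$$\omega_k'\lesssim\omega_k\eta_k^{-1/2}+e_k,\qquad\omega_k\eta_k^{-1/2}\lesssim\omega_k'+e_k,\tag{16}$$
where
$$e_k=\tau\Big\{\max_j|g_k'(j)|+\eta_k^{1/2}|g_k(v)|+(r/D)^{1/2}\sum_{u\in\mathcal C\cup(S'\setminus S)}|g_k(u)|\Big\}.$$

By (10) and (13), $\sum_k\eta_kg_k(v)^2+(r/D)\gamma^2\lesssim\Omega$. Hence $\sum_ke_k^2\lesssim\tau^2(\gamma'^2+\Omega)$. Since $\sum_k\omega_k'^2\lesssim\gamma'^2$, inequalities (14) and (16) give $\Omega\lesssim\tau\gamma'^2+\tau^3\Omega$. Thus $\Omega\lesssim\tau\gamma'^2$.

If $kr\le1$, then $\eta_k'\lesssim r'/r$. If $kr>1$, then $\eta_k\ge1$, so $\omega_k'\lesssim\omega_k+e_k$. Therefore
$$\sum_k\eta_k'\omega_k'^2\lesssim(r'/r+\tau)\gamma'^2\lesssim(r'/r)\gamma'^2,$$
where the last step uses $\delta\le r'$. Now (13), applied to the third selection, gives
$$(r'/r)\gamma'^2\lesssim\tau'(r'/r)\gamma'^2.$$
This is impossible, because $\gamma'>0$ and $\tau'\le1/Q$. $\square$

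*Completion of the proof.* Let $v$ be isolated, with $\mathcal C=\mathcal C_v$ and $r=d(v,T)$. Then $\delta\le r/Q^2$ and $\Lambda\ge Q^2r-r-\delta\ge Qr$. By (6), $v$ and all earlier selections are at distance at least $r/(8s^2)-\delta>Q\delta$ from $\mathcal C$. By Lemma 5, at most two isolated selections have the same set $\mathcal C_v$.

Each such set has diameter smaller than its distance from the rest of $T$. Any two sets with this property are nested or disjoint, so there are at most $2s-1$ of them. Together with Lemma 4, this gives
$$N\le s+2(2s-1)+O(s\log^3N).$$
It follows first that $N=O(s^2)$, and then that $N=O\{s\log^3(2s)\}$. $\square$

### S4. Proof of Theorem 4

We first show that, for every fixed $K$,
$$\max_{|S|\le K}\Big|n^{-1}\mathrm{RSS}(S)-n^{-1}\sum_{i=1}^nY_i^2+EF^2-R(S)\Big|\to0\quad\text{in probability}.\tag{17}$$

Consider the principal submatrices of $(\rho_{uv}^k)$, $k\ge1$, of order at most $K+p_0$. By (B4) and Lemma 1(b), the diagonal entries of their inverses are uniformly bounded. Their eigenvalues therefore exceed some fixed $\lambda>0$.

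In the projection of $F$ on $\sum_{j\in S}\mathcal H_j$, the degree-$k$ coefficients are thus bounded by $\lambda^{-1/2}\sum_{j\in T}|a_{jk}|$. By (B1), the components $f_j$, expressed as functions of $\Phi(Z_j)$, lie in a fixed compact subset of $L_2[0,1]$. Their Hermite tails are uniformly small, so the components of all these projections also lie in a fixed compact set. They can be uniformly approximated in $L_2$ by Lipschitz functions, and hence by splines. Replacing each $\mathcal H_j$ by its spline subspace therefore changes $R(S)$ by $o(1)$, uniformly in $|S|\le K$.

Let $\psi$ be the vector of an orthonormal basis for the fitting space of $S$. The eigenvalue bound and the spline inequality $\|g\|_\infty\le Cm_n^{1/2}\|g\|_2$ give $|\psi|^2\le b$, with $b=O(m_n)$. For $0<x\le1$, the matrix Bernstein inequality (Tropp, 2012) gives
$$P\Big(\Big\|n^{-1}\sum_i\psi_i\psi_i^{\mathrm T}-I\Big\|>x\Big)\le2b\,e^{-nx^2/(3b)}.$$
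By (B2), $\xi=\psi Y-E(\psi F)$ satisfies $E|\xi|^r\le r!\,h^r/2$ for all integers $r\ge2$, with $h=O(m_n^{1/2})$. The Hilbert space Bernstein inequality (Pinelis and Sakhanenko, 1986) then gives
$$P\Big(\Big|n^{-1}\sum_i\xi_i\Big|>x\Big)\le2e^{-nx^2/(2h^2+2hx)}.$$
A union bound over at most $(p+1)^K$ sets, together with (B3), proves (17).

Take $K=N^*(p_0)$, and suppose that the first assertion fails. By (17), along a subsequence there are deterministic $K$-step paths that do not contain $T$, in which every selected population gain is within $o(1)$ of the maximum. Restrict each model to $T$ and the selected indices, and relabel them. Along a further subsequence, the labeled path is constant, the correlation matrices converge, and the Hermite coefficient sequences converge in $\ell_2$.

The limit satisfies (TP) and has $p_0$ nonzero components. The gains converge, by the uniform eigenvalue and tail bounds. The limit is thus a population FAR path that does not contain $T$ after $N^*(p_0)$ steps, which is a contradiction.

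For the converse, take the model of Theorem 1 with independent normal errors. The proof in Section S2 uses finitely many strict comparisons of gains. These persist when each $f_j$ is replaced by a centered polynomial in $X_j$ that is close enough in $L_2$. By (17), they hold for the sample gains with probability tending to one. $\square$
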